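\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{hyp}{H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\ZZ}{\mathcal Z}

\title{A short proof of the convergence rates of kernel hazard estimators under censoring and spatio-temporal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the almost sure rates stated by Loudy, Pambo Bello, Bouka and Nkiet for the Nadaraya--Watson and $k$-nearest neighbors ($k$-NN) hazard estimators built from $N$ censored, weakly dependent observations. The pointwise and uniform rates of both estimators follow from one bound on the number of observations in an interval. No covariance inequality, coupling theorem or ready-made concentration inequality is used. The pointwise Nadaraya--Watson theorem is proved as stated. The other three statements are false without correction: the $k$-NN rates need a positive density, and the uniform rates need windows that are not too narrow. We prove the latter for windows holding at least of the order of $(\log N)^{2d+1}$ observations, where $d$ is the spatial dimension, and show that this order is optimal under exponential decay of the dependence.
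\end{abstract}

\section{Introduction}\label{sec1}

Durations recorded at many sites and over many periods are often both censored and dependent, and estimating their hazard function requires tools that handle the two features together. Loudy, Pambo Bello, Bouka and Nkiet \cite{LPBN} recently considered a fixed-window estimator and a $k$-NN estimator in this setting, and stated pointwise and uniform almost sure rates for each. Their argument, the only one we know for this model, follows \cite{AD} and uses nine lemmas. It splits a sum of covariances into eight parts, forms large and small blocks, and applies the coupling lemma of \cite{DP} and Bernstein's inequality to the numerator and to the denominator. A covering argument and a bracketing of the $k$-NN estimator complete it.

For independent observations a more direct route is classical. Stute \cite{Stute} derives rates for density estimators from the oscillations of the empirical process, and Sch\"afer \cite{Schafer} does so under censoring. Similarly, Wei{\ss}bach \cite{Weissbach} treats fixed and nearest neighbor windows together, and Einmahl and Mason \cite{EM} handle random windows through bounds that are uniform in the bandwidth. Under dependence, spatial blocking goes back at least to Tran \cite{Tran}, while Gao, Hou and Lin \cite{GHL} control $k$-NN radii of mixing sequences by counting observations in alternating blocks of logarithmic length. We use all of these ideas.

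Our objective is to obtain the rates of \cite{LPBN} from a single elementary estimate. Three observations make this possible.
\begin{itemize}
\item Both estimators are functions of counts in intervals. A bound valid for all intervals therefore covers the numerator, the denominator, every point and every window, random or not.
\item In blocks of logarithmic side, the crude bound on the probability that two observations fall in the same interval is sufficient. No covariances have to be summed.
\item Tails can be measured with the function $u\mapsto(|u|-q)_+$. It is Lipschitz, so the definition of weak dependence applies to it without coupling. It is convex, so Jensen's inequality removes the censoring indicators.
\end{itemize}
The last step also supplies a point left unaddressed in \cite{LPBN}, where a rate of dependence is assumed for the observed durations but not for the indicators. It relies on a two-variable form of the synthetic data transformation of Leurgans \cite{Leurgans}. The transfer of tail bounds by convexity is due to Hoeffding \cite{Hoeffding}.

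The estimators are recalled in Section~\ref{sec2}, and the assumptions and theorems are stated in Section~\ref{sec3}. Section~\ref{sec4} explains why two conditions must be added to the statements of \cite{LPBN}. A conclusion is given in Section~\ref{sec5}, and all proofs are in Section~\ref{sec6}.

\section{Estimation of the common marginal hazard function}\label{sec2}

Let $d\geqslant1$. An index $s=(t,\mathbf i)\in(\mathbb N^*)^{d+1}$ consists of a period $t$ and a location $\mathbf i$. The survival times $\TT=(\TT_s)$ and the censoring times $C=(C_s)$ are two nonnegative random fields, independent of each other. We observe
\[
X_s=\TT_s\wedge C_s,\qquad \delta_s=\one\{\TT_s\leqslant C_s\}
\]
on the box $I=\{1,\dots,T\}\times\prod_{j=1}^d\{1,\dots,n_j\}$, which has $N=Tn_1\cdots n_d$ elements.

The variables $\TT_s$, $C_s$, $X_s$ have distribution functions $F$, $G$, $H$ and densities $f$, $g$, $\varphi_X$ that do not depend on $s$. Writing $\bar F=1-F$, and so on, we have $\bar H=\bar F\bar G$ and $\varphi_X=f\bar G+g\bar F$. With $f^*=f\bar G$, the hazard function is
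\[
\lambda(x)=\frac{f^*(x)}{\bar H(x)},\qquad x\in\ZZ=\{x:H(x)<1\}.
\]
In \cite{LPBN}, the set $\ZZ$ also contains its right endpoint when this is finite. We omit that point, at which the quotient is undefined.

For a kernel $K$ with primitive $L(u)=\int_{-\infty}^uK$ and a window $h>0$, put
\[
f_h(x)=\frac1{Nh}\sum_{s\in I}\delta_sK\Big(\frac{x-X_s}h\Big),\qquad
H_h(x)=\frac1N\sum_{s\in I}L\Big(\frac{x-X_s}h\Big),
\]
and $\lambda_h=f_h/(1-H_h)$. The Nadaraya--Watson-type and $k$-NN estimators are
\[
\widetilde\lambda(x)=\lambda_{\widetilde h}(x),\qquad \widehat\lambda(x)=\lambda_{R(x)}(x).
\]
Here $R(x)$ is the distance from $x$ to the $k$-th nearest observation, and $\widetilde h$ and $k$ are deterministic functions of the box.

\section{Assumptions and Results}\label{sec3}

\subsection{Weak dependence}

For a finite set $A$ of indices, write $X_A=(X_s)_{s\in A}$. Lipschitz constants refer to the norm $\|\cdot\|_1$. For integrable variables, the coefficient of \cite{DP} is
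\[
\tau(X_A,X_B)=\E\sup_{\operatorname{Lip}\phi\leqslant1}\big|\E[\phi(X_B)\mid X_A]-\E\phi(X_B)\big|.
\]
Let $z$ be the first period of $B$ minus the last period of $A$, and let $w$ be the distance between their sets of locations. We denote by $\tau(z,w)$ the supremum of $\tau(X_A,X_B)/|B|$ over the pairs $(A,B)$ with these values of $z$ and $w$.

\subsection{Assumptions}

Limits are taken as $N\to\infty$, along any family of boxes. We keep the numbering of \cite{LPBN}.

\begin{hyp}
$\E X_s<\infty$, and there are $c,\rho>0$ such that $\tau(z,w)\leqslant ce^{-\rho\max(z,w)}$ for all $z,w$.
\end{hyp}
\begin{hyp}
$K$ is a symmetric Lipschitz probability density with support $[-a,a]$, nonincreasing on $[0,a]$.
\end{hyp}
\begin{hyp}
$f^*\in C^2(\mathbb R)$ and $\varphi_X\in C^1(\mathbb R)$, and $f^*$, $(f^*)'$, $(f^*)''$, $\varphi_X'$ are bounded.
\end{hyp}
\begin{hyp}
$k/N\to0$ and $k/\log N\to\infty$.
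\end{hyp}
\begin{hyp}
$\widetilde h\to0$ and $N\widetilde h\to\infty$.
\end{hyp}
\begin{hyp}
The field $X$ is strictly stationary, and the pairs $(X_s,X_{s'})$, $s\neq s'$, have uniformly bounded densities.
\end{hyp}

\begin{remark}\label{rem1}
These conditions follow from those of \cite{LPBN}.
\begin{itemize}
\item There, H1 requires $\tau(z,w)=\tau_1(z)\tau_2(w)$ for all real $z,w$, where $\tau_1(0)=\tau_2(0)=1$ and both factors decay exponentially at rates above $3/2$. Since $\tau(z,w)\leqslant2\E X_s$, both factors are bounded, and our inequality follows. Negative values of $z$, which allow the periods of $A$ and $B$ to overlap, are included. They are used here and in the blocking argument of \cite{LPBN}. We do not treat the weaker hypothesis restricted to $z\geqslant0$.
\item A Lipschitz density is bounded. Hence $\varphi_X$ is bounded, and H6 is equivalent to its counterpart in \cite{LPBN}.
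\item Assumption H7 of \cite{LPBN}, a lower bound for $\bar H$ on compact sets, is automatic on our set $\ZZ$.
\end{itemize}
\end{remark}

\subsection{Results}

We begin with the fixed window at a single point, where no condition has to be added.

\begin{theorem}\label{th1}
If H1, H2, H3, H5 and H6 hold, then for each $x\in\ZZ$,
\[
|\widetilde\lambda(x)-\lambda(x)|=O\bigg(\widetilde h^2+\sqrt{\frac{\log N}{N\widetilde h}}\bigg)\qquad\text{a.s.}
\]
\end{theorem}

This rate is uniform unless the window is extremely narrow.

\begin{theorem}\label{th2}
If H1, H2, H3, H5 and H6 hold and $(\log N)^{2d+1}=O(N\widetilde h)$, then for each compact set $\CC\subset\ZZ$,
\[
\sup_{x\in\CC}|\widetilde\lambda(x)-\lambda(x)|=O\bigg(\widetilde h^2+\sqrt{\frac{\log N}{N\widetilde h}}\bigg)\qquad\text{a.s.}
\]
\end{theorem}

The next two theorems are the counterparts for the $k$-NN estimator.

\begin{theorem}\label{th3}
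If H1--H4 and H6 hold, then for each $x\in\ZZ$ with $\varphi_X(x)>0$,
\[
|\widehat\lambda(x)-\lambda(x)|=O\bigg(\Big(\frac kN\Big)^2+\sqrt{\frac{\log N}k}\bigg)\qquad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{th4}
If H1--H4 and H6 hold and $(\log N)^{2d+1}=O(k)$, then for each compact set $\CC\subset\ZZ$ on which $\varphi_X>0$,
\[
\sup_{x\in\CC}|\widehat\lambda(x)-\lambda(x)|=O\bigg(\Big(\frac kN\Big)^2+\sqrt{\frac{\log N}k}\bigg)\qquad\text{a.s.}
\]
\end{theorem}

\begin{remark}
The four rates are those of \cite{LPBN}. The added lower bounds hold whenever $N\widetilde h$ and $k$ exceed a positive power of $N$. In particular, they hold for the optimal choices $\widetilde h\asymp k/N\asymp(\log N/N)^{1/5}$, which give the rate $(\log N/N)^{2/5}$.
\end{remark}

\section{Necessity of the Added Conditions}\label{sec4}

The statements in \cite{LPBN} contain neither the positivity of $\varphi_X$ nor the lower bound $(\log N)^{2d+1}$. The following proposition, which is not used in the proofs of the theorems, shows what happens without them. We write $u\ll v$ for $u/v\to0$.

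\begin{proposition}\label{prop}
Let $K$ satisfy H2. Each of the following occurs in a model satisfying H1, H3 and H6, with $\ZZ=\mathbb R$.
\begin{itemize}
\item[(i)] The observations are independent, $N\widetilde h=\sqrt{\log N}$, and the conclusion of Theorem~\ref{th2} fails.
\item[(ii)] The observations are independent, $k=\lceil N^{4/5}\rceil$, and the conclusion of Theorem~\ref{th3} fails at a zero of $\varphi_X$.
\item[(iii)] Given any sequence $k=k_N$ with $(\log N)^{d+1}\ll k\ll(\log N)^{2d+1}$, and $\widetilde h=k/N$, the conclusions of Theorems~\ref{th2} and~\ref{th4} both fail on an interval where $\varphi_X=1$. The rate $\rho$ can be arbitrarily large.
\end{itemize}
\end{proposition}

For independent observations, $\tau(z,w)$ is a constant multiple of $\one\{z\leqslant0\}\one\{w=0\}$, and a change of unit makes the constant equal to $1$. Thus (i) and (ii) satisfy the assumptions of \cite{LPBN} exactly, and refute the last three theorems as stated there. Example (iii) satisfies the exponential bound on $\tau(z,w)$ assumed in \cite{LPBN}, but we do not claim that its coefficients factor exactly.

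\section{Conclusion}\label{sec5}

This article has derived the four rates from one bound on interval counts. The resulting inequality, Lemma~\ref{lm5} below, holds for all small windows at once. It therefore applies equally to windows selected from the data, for instance by cross-validation.

\section{Proofs}\label{sec6}

We assume H1, H2, H3 and H6, with $\rho\leqslant1$ without loss of generality. Fix $b>0$ with $H(b)<1$. The letter $c$ denotes positive constants that do not depend on the box, the interval or the window. For an interval $J$, set
\[
\nu(J)=\sum_{s\in I}\one_J(X_s),\qquad \nu^*(J)=\sum_{s\in I}\delta_s\one_J(X_s),
\]
\[
\Delta(J)=|\nu(J)-\E\nu(J)|+|\nu^*(J)-\E\nu^*(J)|.
\]
For $N\geqslant3$, let
\[
\ell=\lceil(2d+10)\rho^{-1}\log N\rceil,\qquad m=\ell^{d+1},
\]
so that $Ne^{-\rho\ell/2}\leqslant N^{-d-4}$. Tile the lattice by cubes of side $\ell$, and call their intersections with $I$ \emph{blocks}. Color each block by the parities of its $d+1$ coordinates in the tiling. There are $2^{d+1}$ colors, and $U$ denotes the union of the blocks of one color.

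\subsection{Technical Lemmas}

\begin{lemma}\label{lm1}
Let $X^\circ_U$ have independent blocks, each distributed as the corresponding block of $X_U$. If $\operatorname{Lip}\phi\leqslant1$, then
\[
|\E\phi(X_U)-\E\phi(X_U^\circ)|\leqslant cNe^{-\rho\ell}.
\]
\end{lemma}

\begin{proof}
Suppose that $\max(z,w)\geqslant\ell$ for a pair $(A,B)$. Consider a $1$-Lipschitz function of $X_A$, $X_B$ and further variables independent of $(X_A,X_B)$. By the definition of $\tau$ and H1, replacing $X_B$ by an independent copy changes its expectation by at most $c|B|e^{-\rho\ell}$.

Group the blocks of $U$ into layers having the same periods. Replace the layers one by one, from the latest to the earliest; here $z\geqslant\ell$. The layers are now independent. Within each layer, replace the blocks one by one; here $w\geqslant\ell$. Each index is replaced at most twice.
\end{proof}

The next lemma expresses the uncensored counts through two independent copies of $X$. Let $(\TT',C')$ be an independent copy of $(\TT,C)$, and set
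\[
Y_s=\TT_s\wedge C'_s,\qquad Z_s=\TT'_s\wedge C_s.
\]
The four fields $\TT,C,\TT',C'$ are independent. Hence $Y$ and $Z$ are independent, and each has the law of $X$.

\begin{lemma}\label{lm2}
For an interval $J\subset[0,b]$, let
\[
\Psi(y,z)=\frac{\one_J(y)\one\{y\leqslant z\}}{\bar H(y\wedge b)}-\int_J\one\{u\leqslant y\wedge z\}\frac{g(u)}{\bar G(u)\bar H(u)}\,du.
\]
Then $|\Psi(y,z)|\leqslant c(\one_J(y)+|J|)$ and $\E[\Psi(Y_s,Z_s)\mid\TT,C]=\delta_s\one_J(X_s)$.
\end{lemma}

\begin{proof}
On $[0,b]$ we have $\bar F,\bar G,\bar H\geqslant\bar H(b)>0$ and $g\leqslant\varphi_X/\bar F$, which gives the bound.

Given $(\TT,C)$, the variables $Y_s$ and $Z_s$ are independent. The first has mass $\bar G(\TT_s)$ at $\TT_s$ and density $g$ below $\TT_s$. The second is at least $u$ with probability $\bar F(u)\one\{u\leqslant C_s\}$. The first term of $\Psi$ therefore has conditional mean
\[
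\one_J(\TT_s)\one\{\TT_s\leqslant C_s\}+\int_J\one\{u\leqslant X_s\}\frac{g(u)}{\bar G(u)}\,du.
\]
The event $\{Y_s\wedge Z_s\geqslant u\}$ has conditional probability $\bar H(u)\one\{u\leqslant X_s\}$, so the second term of $\Psi$ cancels this integral.
\end{proof}

\begin{lemma}\label{lm3}
Let $0<h\leqslant b$, and let $J\subset[0,b]$ be an interval of length at most $h$.
\begin{itemize}
\item[(a)] $\Pp\big(\Delta(J)>c(\sqrt{Nh\log N}+N^{3/5}h+m)\big)\leqslant cN^{-d-4}$.
\item[(b)] If $1\leqslant Nh\leqslant N^{1/5}$, then $\Pp\big(\Delta(J)>c\sqrt{Nh\log N}\big)\leqslant ce^{-\sqrt{\log N}}$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to bound the contribution $S$ of one color to $\nu^*(J)-\E\nu^*(J)$. The proof for $\nu$ is the same with $\Psi(y,z)=\one_J(y)$, except that the equality in law of $X$ and $Y$ replaces Jensen's inequality.

\emph{Reduction to independent blocks.} Let $Y^\circ,Z^\circ$ be independent copies of $X^\circ_U$. For the blocks $B\subset U$, the variables $W_B=\sum_{s\in B}\Psi(Y^\circ_s,Z^\circ_s)$ are independent. We claim that, for $q>0$,
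\begin{equation}\label{eq1}
\E(|S|-q)_+\leqslant\E\Big(\Big|\sum_B(W_B-\E W_B)\Big|-q\Big)_++cN^{-d-4}.
\end{equation}
By Lemma~\ref{lm2} and Jensen's inequality, the left side can only increase when $\delta_s\one_J(X_s)$ is replaced by $\Psi(Y_s,Z_s)$. Put $\varepsilon=e^{-\rho\ell/2}$, and replace the two indicators in the first term of $\Psi$ by
\[
(1-\operatorname{dist}(y,J)/\varepsilon)_+\quad\text{and}\quad(1-(y-z)_+/\varepsilon)_+,
\]
leaving the centering constant unchanged. The new function is $(c/\varepsilon)$-Lipschitz. It is within $c\varepsilon$ of $\Psi$ in $L^1(H\otimes H)$, because $\varphi_X$ is bounded. Apply Lemma~\ref{lm1} to $Y$ given $Z$, then to $Z$ given $Y^\circ$, and return to $\Psi$. The total error is at most $cN\varepsilon+cNe^{-\rho\ell}/\varepsilon$, which proves \eqref{eq1}.

\emph{Moments of a block.} Let $\xi_B=\sum_{s\in B}\one_J(Y_s^\circ)$. Since the marginal and pair densities are bounded,
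\[
\E\xi_B\leqslant c|B|h,\qquad \E\,\xi_B(\xi_B-1)\leqslant c|B|^2h^2.
\]
By Lemma~\ref{lm2}, there are constants $c_0,c_1$ with $|W_B|\leqslant c_0\max(\xi_B,|B|h)\leqslant c_1m$. Write $W_B=W_B'+W_B''$, where $W_B'=W_B\one\{|W_B|\leqslant c_0\}$. If $W_B''\neq0$, the maximum exceeds $1$, so its square is at most $2\xi_B(\xi_B-1)+|B|^2h^2$. Together with $(W_B')^2\leqslant c_0|W_B|$, this gives
\begin{equation}\label{eq2}
\sum_B\E(W_B')^2\leqslant cNh,\qquad \sum_B\E(W_B'')^2\leqslant cNmh^2.
\end{equation}

\emph{Exponential bound.} Let the $V_B$ be independent and bounded, let $\theta>0$, and let $v\geqslant\sum_B\E[V_B^2e^{\theta|V_B|}]$. From $e^u\leqslant1+u+u^2e^{|u|}$ we get $\E\exp(\pm\theta\sum_B(V_B-\E V_B))\leqslant e^{\theta^2v}$. As $u_+\leqslant e^{\theta u}/\theta$, it follows that
\begin{equation}\label{eq3}
\E\Big(\Big|\sum_B(V_B-\E V_B)\Big|-q\Big)_+\leqslant\frac2\theta\,e^{\theta^2v-\theta q}.
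\end{equation}

For (a), take $V_B=W_B$ and $\theta_0=\log N/(10c_1m)$. When $\theta\leqslant\theta_0$, we have $e^{\theta|W_B'|}\leqslant c$ and $e^{\theta|W_B''|}\leqslant N^{1/10}$. So \eqref{eq2} allows $v=c(Nh+N^{11/10}mh^2)$. Choose $\theta=\min(\theta_0,\sqrt{\ell/v})$ and
\[
q=2\ell/\theta\leqslant c\big(\sqrt{Nh\log N}+N^{3/5}h+m\big).
\]
The right side of \eqref{eq3} is at most $qe^{-\ell}\leqslant cN^{-d-4}$. By \eqref{eq1} and Markov's inequality, $\Pp(|S|>q+1)\leqslant cN^{-d-4}$.

For (b), take $V_B=W_B'$, $\theta=(Nh)^{-1/2}\leqslant1$, $v=cNh$ and $q=\sqrt{Nh\log N}$. Since $|W_B''|\leqslant(W_B'')^2/c_0$, the variables $W_B''$ add at most $cNmh^2\leqslant cN^{-1/2}$ to the right side of \eqref{eq1}. Hence
\[
\Pp(|S|>2q)\leqslant\frac cq\Big(\sqrt{Nh}\,e^{-\sqrt{\log N}}+N^{-1/2}\Big)\leqslant ce^{-\sqrt{\log N}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm4}
\leavevmode
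\begin{itemize}
\item[(a)] Almost surely, for all large $N$ and all intervals $J\subset[0,b]$,
\[
\Delta(J)\leqslant c\big(\sqrt{N|J|\log N}+N^{3/5}|J|+(\log N)^{d+1}\big).
\]
\item[(b)] Fix $x<b$. Almost surely, for all large $N$ and all $0<r\leqslant b-x$,
\[
\Delta([x-r,x+r])\leqslant c\big(\sqrt{Nr\log N}+N^{3/5}r+\sqrt{\log N}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Counts increase with the interval and with the box. If a count lies between two others, its deviation from its mean is at most the larger of their deviations plus the difference of their means.

(a) There are at most $N^d$ boxes with $N$ elements, and at most $N^2$ nondegenerate closed intervals with endpoints in $\{0,b/N,\dots,b\}$. Lemma~\ref{lm3}(a) and the Borel--Cantelli lemma give the bound for these intervals. Any $J$ lies between two of them, the smaller possibly empty, whose mean counts differ by $O(1)$.

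(b) Intervals may be intersected with $[0,b]$, as the observations are nonnegative. For $Nr\geqslant(\log N)^{2d+1}$, use (a). The case $Nr<1$ follows from the case $Nr=1$ by monotonicity. Suppose then that $1\leqslant Nr\leqslant(\log N)^{2d+1}$ and $2^j\leqslant N<2^{j+1}$.

Round the numbers $T,n_1,\dots,n_d,r$ all down, and then all up, to $\lceil(2d+1)\log_2j\rceil$ significant binary digits. Each changes by a factor $1+O(j^{-2d-1})$. The resulting counts enclose the original one, and their means differ by $O(Nrj^{-2d-1})=O(1)$. For a given $j$, each number has $O(j^{2d+2})$ possible rounded values, so there are $j^{O(1)}$ rounded tuples. For large $j$, Lemma~\ref{lm3}(b) applies to each tuple, with $h$ equal to twice the rounded radius. Since $\sum_jj^{O(1)}e^{-\sqrt j/2}<\infty$, the Borel--Cantelli lemma completes the proof.
\end{proof}

The rest of the argument is deterministic.

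\begin{lemma}\label{lm5}
Let $\CC\subset\ZZ$ be compact. Put $\omega=\sqrt{\log N}$ if $\CC$ is a single point, and $\omega=(\log N)^{d+1}$ otherwise. There is $h_0>0$ such that, almost surely, for all large $N$, all $x\in\CC$ and all $0<h\leqslant h_0$,
\begin{equation}\label{eq4}
|\lambda_h(x)-\lambda(x)|\leqslant c\bigg(h^2+\sqrt{\frac{\log N}{Nh}}+\frac{\omega}{Nh}\bigg).
\end{equation}
\end{lemma}

\begin{proof}
Choose $b$ and $h_0$ with $\max\CC+ah_0\leqslant b$. By H2, $K(v)=\int_0^a\one\{|v|\leqslant u\}|K'(u)|\,du$. Hence
\begin{align*}
f_h(x)&=\frac1{Nh}\int_0^a\nu^*([x-uh,x+uh])\,|K'(u)|\,du,\\
H_h(x)&=\frac1N\int_{-a}^a\nu\big((-\infty,x-uh]\big)K(u)\,du.
\end{align*}
Their means are $\int K(u)f^*(x-uh)\,du$ and $\int K(u)H(x-uh)\,du$. By Taylor's formula, H3 and the symmetry of $K$, these equal $f^*(x)+O(h^2)$ and $H(x)+O(h^2)$. Lemma~\ref{lm4} therefore gives
\begin{align*}
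|f_h(x)-f^*(x)|&\leqslant c\bigg(h^2+\sqrt{\frac{\log N}{Nh}}+N^{-2/5}+\frac\omega{Nh}\bigg),\\
|H_h(x)-H(x)|&\leqslant c\,(h^2+N^{-2/5}).
\end{align*}
Comparing $h$ with $N^{-1/5}$ shows that $N^{-2/5}\leqslant h^2+(Nh)^{-1/2}$. For small $h_0$ and large $N$, we also have $1-H_h(x)\geqslant\bar H(b)/2$. Since $\lambda$ is bounded on $\CC$, we conclude from the identity
\[
\lambda_h-\lambda=\frac{(f_h-f^*)+\lambda\,(H_h-H)}{1-H_h}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Take $h=\widetilde h$ in \eqref{eq4}, with $\CC=\{x\}$ for Theorem~\ref{th1}. In both theorems $\omega^2=O(N\widetilde h\log N)$, so the last term is absorbed by the second. \qed

\subsection{Proof of Theorems \ref{th3} and \ref{th4}}

Take $\CC=\{x\}$ for Theorem~\ref{th3}. In both theorems $\omega^2=O(k\log N)$. For fixed $\gamma>0$, Lemma~\ref{lm4}, H3 and H4 give, almost surely and uniformly on $\CC$,
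\begin{equation}\label{eq5}
\nu\big([x-\gamma k/N,\,x+\gamma k/N]\big)=\big(2\gamma\varphi_X(x)+o(1)\big)k.
\end{equation}
Choose $\gamma_1,\gamma_2>0$ with $2\gamma_1\max_\CC\varphi_X<1<2\gamma_2\min_\CC\varphi_X$. Then $\gamma_1k/N\leqslant R(x)\leqslant\gamma_2k/N$ on $\CC$ for all large $N$. Take $h=R(x)$ in \eqref{eq4}; the last term is again absorbed by the second. \qed

\subsection{Proof of Proposition \ref{prop}}

In all three examples the $C_s$ are independent and at least $1$. The densities $f$ and $g$ are smooth, with bounded derivatives, finite means and unbounded supports. In (i) and (iii) we take $f>0$ on $(0,\infty)$, $F(x)=x$ on $[1/4,3/4]$, and $\CC=[1/3,2/3]$.

\medskip
(i) When $n$ balls are placed independently and uniformly in $n$ cells, the largest load is $(1+o(1))\log n/\log\log n$ with probability tending to one \cite{RS}. Divide $\CC$ into $\lfloor N/4\rfloor$ equal cells. With probability tending to one, $\CC$ receives at least $N/4$ observations, and some cell receives at least $c\log N/\log\log N$. The cells have length $o(\widetilde h)$, so on that cell
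\[
\widetilde\lambda\geqslant f_{\widetilde h}\geqslant c\sqrt{\log N}/\log\log N.
\]
The conclusion of Theorem~\ref{th2} would instead give $\sup_\CC\widetilde\lambda=O((\log N)^{1/4})$.

\medskip
(ii) Let $x=1/2$ and $f(u)=(u-x)^2$ near $x$. By Lemma~\ref{lm4}(a), almost surely
\[
\nu^*([x-r,x+r])=\nu([x-r,x+r])=\tfrac23Nr^3+O(N^{3/5})
\]
uniformly for small $r$. Thus $R=R(x)\asymp N^{-1/15}$, and
\[
\widehat\lambda(x)\geqslant\frac{K(a/2)}{NR}\,\nu^*([x-aR/2,x+aR/2])\geqslant cN^{-2/15}.
\]
But $\lambda(x)=0$, and the rate in Theorem~\ref{th3} is $N^{-2/5}\sqrt{\log N}$.

\medskip
(iii) \emph{Construction.} We create rare cubes on which the survival times nearly coincide. Fix $\varepsilon>0$. For cubic boxes $I_j$ with $N_j$ elements, put
\[
\ell_j=\lfloor\varepsilon\log N_j\rfloor,\quad m_j=\ell_j^{d+1},\quad k_j=k_{N_j},\quad \eta_j=\sqrt{m_jk_j}/N_j.
\]
Let $N_j$ grow so fast that the $\ell_j$ are positive and strictly increasing, $\eta_j\leqslant1$, and
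\[
\sum_j\sqrt{m_j/k_j}<\infty,\qquad N_j\sum_{i>j}m_i/N_i\to0.
\]
Declare each cube of side $\ell_j$ in $\mathbb Z^{d+1}$ active with probability $1/N_j$. Attach uniform variables $V_Q$ and $U_s$ on $[0,1]$ to the cubes and to the indices. All these choices are independent. Each $s$ lies in finitely many active cubes. If there is none, set $\TT_s=F^{-1}(U_s)$. Otherwise let $Q$ be the largest, with ties broken lexicographically, let $\ell_j$ be its side, and set
\[
\TT_s=F^{-1}\big((V_Q+\eta_jU_s)\bmod1\big).
\]
This field is stationary, and $\TT_s$ has law $F$ even conditionally on the set of active cubes.

\emph{Assumptions.} Given the active cubes, $F(\TT_s)$ and $F(\TT_{s'})$ are independent unless they use the same cube, in which case their joint density is at most $1/\eta_j$. Their unconditional joint density is thus at most
\[
1+\sum_j\frac{m_j}{N_j\eta_j}=1+\sum_j\sqrt{m_j/k_j}<\infty.
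\]
The law of $(X_s,X_{s'})$ is then at most a constant times $H\otimes H$, which gives H6.

For H1, let $r=\max(z,w)>0$ for a pair $(A,B)$. Redraw the state and the variable $V_Q$ of every cube meeting $A$. This produces a copy $X_B'$ of $X_B$ that is independent of $X_A$. For $s\in B$, the value changes only if $s$ lies in a cube of side at least $r/d$ that is active before or after the redrawing. Conditioning on the states of the cubes, we get
\[
\tau(X_A,X_B)\leqslant\E\|X_B-X_B'\|_1\leqslant c|B|\sum_{j:\,\ell_j\geqslant r/d}\frac{m_j}{N_j}\leqslant c|B|e^{-r/(2d\varepsilon)}.
\]
The same bound holds for $\TT$. Thus H1 holds with $\rho=1/(2d\varepsilon)$.

\emph{Failure of the rates.} Let $E_j$ be the event that exactly one active cube $Q$ of side at least $\ell_j$ meets $I_j$, and that $Q$ has side $\ell_j$ and lies in $I_j$. Then $\Pp(E_j)\to1/e$. Let $\zeta$ be uniform on $[0,1]$ and independent of everything else. Form a modified sample by replacing $V_Q$ with $\zeta$ on $E_j$. It has the same law as the original sample.

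By Fubini's theorem, the one-point versions of \eqref{eq4} and \eqref{eq5} hold for the original sample at $x=\zeta$, almost surely on $\{\zeta\in\CC\}$. In particular,
\[
\lambda_h(\zeta)-\lambda(\zeta)=O\Big(\sqrt{(\log N_j)/k_j}\Big)\quad\text{uniformly for }\ \frac{k_j}{4N_j}\leqslant h\leqslant\frac{k_j}{N_j}.
\]
Consider the event $E_j\cap\{V_Q<1/5\}\cap\{\zeta\in\CC\}$, whose probability tends to $1/(15e)$. On it, for large $j$, the modification moves $m_j$ uncensored observations from $[0,1/4]$ into $[\zeta,\zeta+\eta_j]$. Since $\eta_j\ll k_j/N_j$, for every $h$ in the above range it raises $f_h(\zeta)$ by at least $K(0)m_j/(2k_j)$. It changes $H_h(\zeta)$ by at most $m_j/N_j$. Since $m_j\ll k_j$, \eqref{eq5} shows that the modified $k$-NN window is equivalent to $k_j/(2N_j)$, so it also lies in that range.

Finally, $k_j\ll(\log N_j)^{2d+1}$ means that $\sqrt{(\log N_j)/k_j}\ll m_j/k_j$. With probability bounded away from zero, both estimators therefore have a uniform error of at least $cm_j/k_j$ on $\CC$. This is of larger order than the rates in Theorems~\ref{th2} and~\ref{th4}, which thus fail even in probability. \qed

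\begin{thebibliography}{99}

\bibitem{AD} A.~Amiri and S.~Dabo-Niang. Density estimation over spatio-temporal data streams. \emph{Econometrics and Statistics}, 5:148--170, 2018.

\bibitem{DP} J.~Dedecker and C.~Prieur. Coupling for $\tau$-dependent sequences and applications. \emph{Journal of Theoretical Probability}, 17:861--885, 2004.

\bibitem{EM} U.~Einmahl and D.~M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. \emph{Annals of Statistics}, 33:1380--1403, 2005.

\bibitem{GHL} Y.~Gao, Y.~Hou and Z.~Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Leurgans} S.~Leurgans. Linear models, random censoring and synthetic data. \emph{Biometrika}, 74:301--309, 1987.

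\bibitem{LPBN} I.~Loudy, K.~Pambo Bello, S.~Bouka and G.~M. Nkiet. Nonparametric estimation of a common marginal hazard function under censoring and spatio-temporal dependence. arXiv:2611.28953, 2026.

\bibitem{RS} M.~Raab and A.~Steger. ``Balls into bins'': a simple and tight analysis. In \emph{RANDOM'98}, Lecture Notes in Computer Science 1518, pages 159--170. Springer, 1998.

\bibitem{Schafer} H.~Sch\"afer. Local convergence of empirical measures in the random censorship situation with application to density and rate estimators. \emph{Annals of Statistics}, 14:1240--1245, 1986.

\bibitem{Stute} W.~Stute. The oscillation behavior of empirical processes. \emph{Annals of Probability}, 10:86--107, 1982.

\bibitem{Tran} L.~T. Tran. Kernel density estimation on random fields. \emph{Journal of Multivariate Analysis}, 34:37--53, 1990.

\bibitem{Weissbach} R.~Wei{\ss}bach. A general kernel functional estimator with generalized bandwidth: strong consistency and applications. Technical report, SFB 475, Universit\"at Dortmund, 2004.

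\end{thebibliography}

\end{document}
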